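\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{{\bf Vol}}
\newcommand{\E}{{\sf E}\,}
\newcommand{\Prob}{{\sf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large\bf Which Unit Ball is the Easiest for Monte Carlo\\[4pt]
Optimization in High Dimensions?}

\vskip .2in
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Not the Euclidean one: at every accuracy $\delta$, some signed permutohedra need exponentially fewer samples for all linear objectives. Among symmetric norms on $\R^n$, the least sample size for small $\delta$ is about $(\kappa\delta)^{-n/2}$, with a sharp constant $\kappa\approx2.434$ in place of the Euclidean value~$2$.
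\end{abstract}

\section{Introduction}

The simplest randomized method of optimization draws points uniformly from the feasible set and keeps the best one. Polyak and Shcherbakov~\cite{PS} computed how many points it needs to maximize a linear function with relative accuracy~$\delta$ over the $l_2$-, $l_\infty$-, and $l_1$-balls in~$\R^n$. All three answers are exponential in~$n$, but they are far apart. The Euclidean ball needs about $(2\delta-\delta^2)^{-n/2}$ samples, while the $l_1$-ball needs about $\delta^{-n}$ and the box not much fewer. Their explanation is that the polytopes resemble a cone, which is the worst shape.

This raises the question of the \emph{best} shape. Which unit ball needs the fewest samples when the linear objective is the least favorable one? The Euclidean ball, which has no corners and no bad directions, is the obvious guess.

The closest earlier work concerns half-space depth and random polytopes. Pafis~\cite[Theorems 1.1 and 1.3]{Pafis} proved estimates which place the logarithm of this sample size between ${\rm const}\cdot(1-\delta)^2n$ and $n\ln(1/\delta)+O(\ln n)$ for every centered convex body. Nasz\'odi, Nazarov, and Ryabogin~\cite{NNR} showed that $e^{O(n)}\delta^{-(n-1)/2}$ points always suffice if they are chosen with the help of a special nonuniform distribution. If the task is to capture most of the volume, the box is known to be much easier than the ball~\cite{DFM,Piv}, but this criterion ignores the bad directions. These results do not decide whether the ball is optimal, and we have not found the question in the literature.

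Our first goal is to show that the guess is wrong at every accuracy. For each $\delta\in(0,1)$ there are polytopes which are exponentially easier than the Euclidean ball, for all linear objectives (Theorem~\ref{th:all}).

Our second goal is to find how much can be gained. We do this for \emph{symmetric} norms, that is, norms invariant under permutations and sign changes of the coordinates. Let $L$ be the point at which the solution of
\begin{equation}\label{ode0}
q'(x)=e^{xq(x)},\qquad q(0)=0,
\end{equation}
blows up, and put $\kappa=\pi/L^2$. Numerically, $L\approx1.136$ and $\kappa\approx2.434$. We prove that, as $n\to\infty$ and then $\delta\to0$, the least sample size over all symmetric norms is
$$
\bigl((\kappa+o(1))\,\delta\bigr)^{-n/2}
$$
(Theorems~\ref{th:upper} and~\ref{th:lower}). Both results carry over to the multiobjective problem.

Section~\ref{S:statement} contains an example, the definitions, and two known facts. The easy sets are constructed in Section~\ref{S:easy}, and the optimality of~$\kappa$ is proved in Section~\ref{S:sharp}. The last section says what remains open.

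\section{Statement of the Problem}\label{S:statement}

\subsection{A Motivating Example}\label{ss:example}

For $y\in\R^n\setminus\{0\}$, the \emph{signed permutohedron} $P(y)$ is the convex hull of all vectors obtained from~$y$ by permutations and sign changes. Take $y$ proportional to $(n,n-1,\dots,1)$. The coordinates of a typical vertex then look like a sample from a uniform distribution.

To produce many points of $P(y)$ near a vertex, perturb its coordinates independently in a way that preserves this distribution. The beta--binomial chain (see~\cite{DKS}) is one such way. Given $U$ uniform on $[0,1]$, draw $K$ from the binomial law with parameters $m,U$, and then $V$ from the beta law with parameters $K+1,\,m-K+1$. Then $V$ is uniform, and
$$
\E\bigl(V-\tfrac12\mid U\bigr)=(1-\delta)\bigl(U-\tfrac12\bigr),\qquad \delta=\frac{2}{m+2}.
$$
So the perturbed vertex essentially stays in $P(y)$, and an objective maximized at that vertex loses a fraction~$\delta$ of its value. We shall see that such points fill a fraction $(2\pi\delta/e)^{n/2}$ of the polytope, to leading order. The corresponding fraction for the ball is $(2\delta)^{n/2}$, and the polytope wins because $\pi>e$.

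\subsection{The Two Optimization Settings}

Let $Q\subset\R^n$ be the unit ball of a norm, and let $h_Q(c)=\max_{x\in Q}c^\top x$. For $c\ne0$ and $\delta\in(0,1)$ put
$$
C_\delta(c)=\{x\in Q\colon c^\top x\ge(1-\delta)h_Q(c)\},\qquad
\alpha(Q,\delta)=\min_{c\neq0}\frac{\vol(C_\delta(c))}{\vol(Q)}.
$$
Shrinking a cap toward a maximizer of $c^\top x$ gives
\begin{equation}\label{shrink}
\alpha(Q,\delta)\ge(\delta/\delta')^n\,\alpha(Q,\delta')\qquad\mbox{for }\delta\le\delta'.
\end{equation}
A probability level $p\in(0,1)$ is fixed throughout.

\vskip .1in
{\bf I. Scalar Optimization.} The least sample size which, for each linear objective, gives accuracy~$\delta$ with probability at least~$p$ is
$$
N_{\min}=\Bigl\lceil\frac{\ln(1-p)}{\ln(1-\alpha(Q,\delta))}\Bigr\rceil .
$$
It lies between two constant multiples of $1/\alpha(Q,\delta)$.

\vskip .1in
{\bf II. Multiobjective Optimization.} Here we require that, with probability at least~$p$, for all linear maps~$A$ at once, the convex hull of the images of the samples contain $(1-\delta)AQ$. This happens exactly when the sample meets every cap $C_\delta(c)$. At least $N_{\min}$ points are needed, and $O(n\alpha^{-1}\ln(n/\alpha))$ points suffice by the $\eps$-net theorem~\cite{HW}; compare~\cite{Nas}.

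\vskip .1in
For fixed $\delta$, both sample sizes thus equal $1/\alpha(Q,\delta)$ up to polynomial factors, and we work with~$\alpha$ from now on. For the Euclidean ball $B^n$, the formula in~\cite[Theorem~1]{PS} gives
$$
\alpha(B^n,\delta)=(2\delta-\delta^2)^{n/2}e^{o(n)}.
$$

The order of quantifiers matters: in a fixed dimension, only ellipsoids satisfy $\alpha(Q,\delta)\ge\alpha(B^n,\delta)$ for all~$\delta$. Indeed, let $\xi$ be uniform on such a~$Q$, and apply a linear map so that $\E\xi\xi^\top={\bf I}/(n+2)$. Integrating the tails gives $\E(c^\top\xi)^2\ge h_Q(c)^2/(n+2)$, so $Q\subset B^n$. Since $\E\|\xi\|_2^2=n/(n+2)=\E\|\xi\|_Q^2$, we get $Q=B^n$. Below, the accuracy is always fixed before the dimension grows.

\subsection{Supporting Material}

Let $x^*$ be the nonincreasing rearrangement of $(|x_1|,\dots,|x_n|)$, and let $S_k(x)=x_1^*+\dots+x_k^*$.

\vskip .1in
{\bf Fact 1} (weak majorization, see \cite{MO}). \emph{We have $P(y)=\{x\colon S_k(x)\le S_k(y),\ k=1,\dots,n\}$ and $h_{P(y)}(c)=(c^*)^\top y^*$. If $x\in P(y)$ and $\psi$ is even and convex, then $\sum\psi(x_i)\le\sum\psi(y_i)$.}

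\vskip .1in
In particular, on vectors with $y=y^*$, the map $y\mapsto P(y)$ takes convex combinations to Minkowski combinations. Also, for even convex $\psi\colon\R\to(-\infty,\infty]$,
\begin{equation}\label{volup}
\vol(P(y))\le e^{\sum\psi(y_i)}\Bigl(\int_\R e^{-\psi}\Bigr)^n.
\end{equation}

\vskip .1in
{\bf Fact 2} \cite[Theorem 2.2 and Remark 2.3]{DSS}. \emph{Let $\mu$ be a probability measure on~$\R$ with finite mean which is not a point mass. Among upper semicontinuous log-concave probability densities $e^{-\psi}$, exactly one minimizes $\int\psi\dd\mu$. The minimum is finite, and the minimizer satisfies $\int\phi\, e^{-\psi}\dd x\le\int\phi\dd\mu$ for every convex~$\phi$.}

\vskip .1in
The function $\lambda\mapsto\lambda\int\psi\dd\mu+\ln\int e^{-\lambda\psi}$ is then minimal at $\lambda=1$, so
\begin{equation}\label{equal}
\int\psi\, e^{-\psi}\dd x=\int\psi\dd\mu .
\end{equation}

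\section{Main Results: Sets Easier than the Ball}\label{S:easy}

In this section we turn the example into a general construction and apply it three times.

\subsection{From Pairs of Random Variables to Polytopes}

Let $X$ and $Y$ have the same symmetric distribution, with $0<\E|Y|<\infty$. Let $G$ be the nonincreasing function on $(0,1)$ which maps the uniform law to the law of~$|Y|$. We call the pair \emph{$\delta$-admissible} if
\begin{itemize}
\item $\E(X\mid Y)=(1-\delta)Y$, and the conditional variance of $X$ given $Y$ is bounded;
\item $X$ has a conditional density $f(x\mid y)$, and $\ln f(X\mid Y)$ is integrable;
\item $G(2s)/G(s)\to1$ as $s\to0$ (this holds whenever $Y$ is bounded).
\end{itemize}
Write $H=-\E\ln f(X\mid Y)$ for the conditional entropy.

\begin{proposition}\label{prop}
Let $(X,Y)$ be $\delta$-admissible, and let $Q_n=P(y)$ with $y_i=G\bigl(\frac{i}{n+1}\bigr)$. Then, for every even convex $\psi$ with $\E\psi(Y)<\infty$ and $\int e^{-\psi}<\infty$,
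\begin{equation}\label{rate}
\liminf_{n\to\infty}\frac1n\ln\alpha(Q_n,\delta)\ \ge\ H-\E\psi(Y)-\ln\int_\R e^{-\psi}.
\end{equation}
\end{proposition}

\begin{proof}
Let the vectors ${\bf X},{\bf Y}\in\R^n$ be formed from $n$ independent copies of the pair. We first check that
\begin{equation}\label{lln}
\max_k\,\bigl|S_k({\bf Y})/S_k(y)-1\bigr|\to0\quad\mbox{in probability.}
\end{equation}
We may write $Y_i^*=G(\Gamma_i/\Gamma_{n+1})$, where the $\Gamma_i$ are partial sums of independent standard exponential variables. Almost surely $\sup_i|\ln(\Gamma_i/i)|<\infty$. By the assumption on~$G$, if $\eta$ is small, then with probability close to one all the ratios $Y_i^*/y_i$ with $i\le\eta n$ are close to one. For $k>\eta n$, use $S_k(y)\ge\eta S_n(y)\sim\eta n\E|Y|$ and $\frac1n\sum|Y_i^*-y_i|\to0$. The latter holds because both empirical distributions converge to the law of~$|Y|$ in the $L_1$-Wasserstein distance. This proves~\eqref{lln}, and the same holds for~$\bf X$.

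Fix a small $\eps>0$. By \eqref{lln} and the law of large numbers, the event
$$
{\cal A}=\Bigl\{{\bf X}\in(1+\eps)Q_n,\quad \prod_i f(X_i\mid Y_i)\le e^{-n(H-\eps)}\Bigr\}
$$
has probability tending to one. Hence we can fix a value of $\bf Y$ such that $\Prob({\cal A}\mid{\bf Y})=1-o(1)$ and $S_k({\bf Y})\ge(1-\eps)S_k(y)$ for all~$k$. We condition on this value.

Take $c\ne0$, and put $h=h_{Q_n}(c)$ and $t=1-\delta$. By the symmetry of $Q_n$, we may assume that $c^\top{\bf Y}=(c^*)^\top{\bf Y}^*$. Summation by parts shows that $c^\top{\bf X}$ has mean at least $t(1-\eps)h$. Its variance is at most ${\rm const}\cdot h^2$, since $h\ge\|c\|_1S_n(y)/n$ by Chebyshev's sum inequality. By Cantelli's inequality, $c^\top{\bf X}\ge t(1-2\eps)h$ with probability at least some $\beta>0$ which does not depend on $n$ or~$c$. Intersecting this event with~$\cal A$, we get, for large $n$ and all~$c$,
$$
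\vol\{x\in(1+\eps)Q_n\colon c^\top x\ge t(1-2\eps)h\}\ge\tfrac12\beta\, e^{n(H-\eps)}.
$$
The set on the left is $(1+\eps)C_{\delta'}(c)$, where $1-\delta'=t(1-2\eps)/(1+\eps)$. Since $\psi\circ G$ is monotone, $\frac1n\sum\psi(y_i)\le\E\psi(Y)+o(1)$. It remains to apply \eqref{shrink} and~\eqref{volup} and let $\eps\to0$.
\end{proof}

\subsection{Arbitrary Accuracy}

If $Y$ has a log-concave density $e^{-\psi}$, the right side of \eqref{rate} is minus the mutual information $I(X;Y)$. A Gaussian pair gives exactly the rate of the Euclidean ball, so we look for a pair with less information. Zou, Chen, \"Ozg\"ur, and Wang~\cite{ZCOW} showed that the Gaussian law needs the most information to reach a prescribed \emph{correlation} with a copy of itself. Our constraint is stronger: the regression must be exactly linear, since all objectives have to be served.

\begin{theorem}\label{th:all}
For every $\delta\in(0,1)$ there are $a>1$ and signed permutohedra $Q_n\subset\R^n$ such that
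$$
\alpha(Q_n,\delta)\ge a^n\,\alpha(B^n,\delta)\qquad\mbox{for all large } n.
$$
\end{theorem}

\begin{proof}
Let $t=1-\delta$. Let $Y,Z$ be independent centered Gaussian variables with variances $1$ and $1-t^2$, and let $X=tY+Z$. With the Hermite polynomials $H_3(x)=x^3-3x$ and $H_4(x)=x^4-6x^2+3$, put
$$
R=H_4(X)-t^4H_4(Y)-4t^3ZH_3(Y),\qquad \nu=1-t^8-4t^6(1-t^2).
$$
The variable $R$ consists of the last three terms of the Hermite expansion of $H_4(tY+Z)$ in $Y$ and~$Z$. Orthogonality gives
$$
\E(R\mid Y)=\E(ZR\mid Y)=0,\qquad \E R^2=24\nu,\qquad\E(R\mid X)=\nu H_4(X).
$$
Note that $\nu-(1-t^4)^2=2t^4(1-t^2)^2>0$. Set $\lambda=(1-t^4)/\nu$ and $\phi=H_4(Y)+\lambda R$. Since $\E(H_4(Y)\mid X)=t^4H_4(X)$, we have
\begin{equation}\label{phi}
\E(\phi\mid Y)=H_4(Y),\qquad\E(\phi\mid X)=H_4(X),\qquad\E(Z\phi\mid Y)=0,
\end{equation}
and $\E\phi^2=24\bigl(1+(1-t^4)^2/\nu\bigr)<48$.

The leading form of $\phi$ is $Y^4+\lambda Z^2\bigl((Z+2tY)^2+2t^2Y^2\bigr)$, which is positive definite. Hence $1+\eps\phi>0$ for small $\eps>0$. Multiply the law of $(X,Y)$ by this factor, and denote the new expectation by~${\sf E}_\eps$. By~\eqref{phi}, we still have ${\sf E}_\eps(X\mid Y)=tY$, and both marginals have the density
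$$
e^{-\psi(x)}=(2\pi)^{-1/2}e^{-x^2/2}\bigl(1+\eps H_4(x)\bigr).
$$
This density is log-concave for small~$\eps$, because then $\eps H_4''\le1+\eps H_4$. The function ${\sf E}_\eps(Z^2\mid Y=y)$ is a quartic polynomial divided by $1+\eps H_4(y)$, so it is bounded. Also $G(s)\sim\sqrt{2\ln(1/s)}$. Thus the new pair is $\delta$-admissible. Its mutual information is
$$
-\frac12\ln(1-t^2)+\frac12{\sf E}_\eps\Bigl(X^2-\frac{Z^2}{1-t^2}\Bigr)
+{\sf E}_\eps\ln(1+\eps\phi)-2\,{\sf E}_\eps\ln\bigl(1+\eps H_4(Y)\bigr).
$$
The second term vanishes, because ${\sf E}_\eps Z^2={\sf E}_\eps X^2-t^2{\sf E}_\eps Y^2$. By dominated convergence, the last two terms add up to $\eps^2\bigl(\frac12\E\phi^2-24\bigr)+o(\eps^2)$, which is negative for small~$\eps$. So $I(X;Y)<-\frac12\ln(2\delta-\delta^2)$, and Proposition~\ref{prop} completes the proof.
\end{proof}

\subsection{High Accuracy}

We now justify the example of Section~\ref{ss:example}.

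\begin{corollary}
For $Q_n=P(n,n-1,\dots,1)$ we have
$$
\liminf_{n\to\infty}\alpha(Q_n,\delta)^{2/n}\ge\bigl(2\pi/e-o(1)\bigr)\delta\qquad\mbox{as }\delta\to0 .
$$
\end{corollary}

\begin{proof}
By monotonicity it suffices to take $\delta=2/(m+2)$. Apply Proposition~\ref{prop} to $X=V-\frac12$ and $Y=U-\frac12$, with $\psi=0$ on $[-\frac12,\frac12]$ and $\psi=\infty$ elsewhere. The conditional density of $V$ given $U=u$ is $(m+1)\sum_kb_k(u)b_k(v)$, where $b_k(u)=\binom mku^k(1-u)^{m-k}$. Put $\sigma^2=2u(1-u)/m$. The conditional density $g$ of $(V-u)/\sigma$ is at most $(m+1)\sigma\max_kb_k(u)\le C$, an absolute constant. By the de Moivre--Laplace theorem, $g$ converges pointwise to the standard Gaussian density. Fatou's lemma, applied to $g\ln(C/g)\ge0$, gives
$$
H\ge\tfrac12\ln(2\pi e)+\tfrac12\E\ln\frac{2U(1-U)}m-o(1)=\tfrac12\ln(2\pi\delta/e)-o(1).\qedhere
$$
\end{proof}

The constant $2\pi/e\approx2.311$ can be improved by a better choice of the pair.

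\begin{theorem}\label{th:upper}
Let $0<\kappa'<\kappa$. For every sufficiently small $\delta$ there are signed permutohedra $Q_n$ with $\alpha(Q_n,\delta)\ge(\kappa'\delta)^{n/2}$ for all large~$n$.
\end{theorem}

\begin{proof}
Fix $b\in(0,L)$ and $\eps>0$. Let $q$ solve \eqref{ode0} on $[-b,b]$, and continue it along its tangent lines outside this segment. Then $q$ is odd, and $q'$ is bounded, uniformly continuous, and at least~$1$. The function
$$
\psi(x)=\tfrac12\bigl(xq(x)-\ln q'(x)\bigr)
$$
vanishes on $[-b,b]$. For $x>b$ it is a convex quadratic with slope at least $q(b)/2$. Hence $\psi$ is even and convex, and $\int e^{-\psi}\le2b+4/q(b)$.

Let $\zeta$ be a symmetrically truncated and rescaled Gaussian variable with variance one, entropy at least $\frac12\ln(2\pi e)-\eps$, and $|\zeta|\le K$. Consider the Markov transition
$$
X=(1-\delta)Y+\sqrt{2\delta/q'(Y)}\;\zeta,
$$
with $\zeta$ independent of~$Y$. It is weakly continuous, commutes with the sign change, and preserves the segment $|y|\le K\sqrt{2/\delta}$. So it has a symmetric invariant law on this segment. Giving $Y$ this law, we obtain a $\delta$-admissible pair.

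From $\E X^2=\E Y^2$ we get $\E Y^2\le2$. Moreover, $|X-Y|\le2K\sqrt{2\delta}$. If $w'=q$, then Taylor's formula gives, as $\delta\to0$,
$$
0=\E w(X)-\E w(Y)=-\delta\,\E Yq(Y)+\delta+o(\delta).
$$
Thus $\E Yq(Y)\to1$, and therefore
$$
H\ge\tfrac12\ln(4\pi e\delta)-\tfrac12\E\ln q'(Y)-\eps=\tfrac12\ln(4\pi\delta)+\E\psi(Y)-\eps+o(1).
$$
The right side of \eqref{rate} is at least $\frac12\ln(4\pi\delta)-\ln\bigl(2b+4/q(b)\bigr)-\eps+o(1)$. For $b$ close to~$L$ and small~$\eps$, this exceeds $\frac12\ln(\kappa'\delta)$.
\end{proof}

\section{Main Results: The Best Possible Constant}\label{S:sharp}

In this section we prove that no symmetric norm does better.

\begin{theorem}\label{th:lower}
Let $\kappa'>\kappa$. For every sufficiently small $\delta$ there is $n_0$ such that, for $n\ge n_0$, the unit ball $Q$ of every symmetric norm on $\R^n$ satisfies $\alpha(Q,\delta)\le(\kappa'\delta)^{n/2}$.
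\end{theorem}

We first solve an extremal problem on the line. Its solution yields a small cap in every signed permutohedron, and a fixed point argument transfers the bound to all symmetric norms.

\subsection{An Extremal Problem on the Line}

Equation \eqref{ode0} corresponds to the function $e^{-\chi}=1$ on $[-L,L]$. The next lemma says that a log-concave function of smaller mass cannot produce a blow-up. ``Piecewise linear'' will mean finite-valued, with finitely many pieces.

\begin{lemma}\label{l:ode}
Let $\chi$ be even, convex, and piecewise linear, with $\int_0^\infty e^{-\chi}\le L$. Then the solution of
\begin{equation}\label{ode}
q'(x)=e^{xq(x)-2\chi(x)},\qquad q(0)=0,
\end{equation}
exists on the whole line.
\end{lemma}

\begin{proof}
The solution is odd. Suppose that it blows up at $x_*\in(0,\infty)$. We show that $\int_0^{x_*}e^{-\chi}\ge L$, which is a contradiction.

\vskip .05in
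\emph{Step 1: New variables.} On $(0,x_*)$ put
$$
u=\sqrt{xq},\qquad\gamma=\tfrac12\ln(xq'/q),\qquad\omega(u)=e^{-u^2/2}.
$$
Then $u$ increases from $0$ to $\infty$. We use it as the independent variable and denote ${\rm d}/{\rm d}u$ by a dot. From $2u\dd u=q(1+e^{2\gamma})\dd x$ and $\gamma=\frac12\ln(x/q)+\frac12u^2-\chi$ we obtain
\begin{equation}\label{sys}
e^{-\chi}\dd x=\omega\sech\gamma\dd u,\qquad
\dot\gamma=u-\frac{\tanh\gamma}u-\dot\chi,\qquad\dot\chi\ge0 .
\end{equation}
Also $\gamma(0+)=0$ and $\gamma(\infty)=\infty$.

\vskip .05in
\emph{Step 2: A comparison function.} For $u>0$ and $a\ge0$, let $g(v)$, $v\ge u$, solve $g'=v-(\tanh g)/v$ with $g(u)=a$. Put
$$
T(u,a)=\int_u^\infty\omega(v)\sech g(v)\dd v .
$$
These solutions stay nonnegative and ordered, and the distance between two of them does not increase. Hence $T$ is continuously differentiable, and
\begin{equation}\label{pde}
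T_a\le0,\qquad T_u+\Bigl(u-\frac{\tanh a}u\Bigr)T_a=-\omega(u)\sech a .
\end{equation}
By \eqref{sys} with $\chi=0$, equation \eqref{ode0} gives such a solution starting from the origin, and its integral equals~$L$. Therefore $T(u,a)\to L$ as $(u,a)\to(0,0)$.

Now take $a=0$, and put $\tau=\tanh g$ and $J(v)=\int_u^v\tau(1-\tau)\dd r/r$. Comparing logarithmic derivatives, we see that
$$
\frac{\partial g(v)}{\partial a}=\exp\Bigl(-\int_u^v\frac{1-\tau^2}{r}\dd r\Bigr)=\frac{u\,\omega(u)}{v\,\omega(v)}\,e^{-g(v)-J(v)} .
$$
Since $e^{-g}\sech g=1-\tau$, it follows that $T_a(u,0)=-u\omega(u)(1-e^{-J(\infty)})$. By~\eqref{pde},
\begin{equation}\label{Tu}
T_u(u,0)=-\omega(u)\bigl[1-u^2(1-e^{-J(\infty)})\bigr].
\end{equation}

Let us estimate $J(\infty)$. We have $\tau\le g\le v^2/2$, so $g$ increases. Also $(vg)'\ge v^2$, whence $3g\ge v^2-u^2$. Together with $3g\le2\sinh g+\tanh g$, this gives $vg'=v^2-\tau\le u^2+2\sinh g$. Let $\dd m=\tanh g\,(1-\tanh g)\dd g$ on $(0,\infty)$. By the Cauchy--Schwarz inequality,
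\begin{align*}
J(\infty)\ge\int\frac{\dd m}{u^2+2\sinh g}
&\ge\frac{\bigl(\int e^{-g}\dd m\bigr)^2}{\int e^{-2g}(u^2+2\sinh g)\dd m}\\
&=\frac{(\pi-3)^2}{(3\ln2-2)u^2+3\pi-\frac{28}3}\ \ge\ \frac1{4u^2+4.57}\,.
\end{align*}
The integrals are computed by substituting $r=e^{-g}$, which turns $\dd m$ into $2r(1-r^2)(1+r^2)^{-2}\dd r$ on $(0,1)$. Using $(1-e^{-j})^{-1}\le j^{-1}+\frac12+\frac j{12}$ with $j=(4u^2+4.57)^{-1}$, we get from \eqref{Tu}
\begin{equation}\label{gain}
T_u(u,0)\ge-\omega(u)\bigl(1-\Delta(u)\bigr),\qquad\Delta(u)=\frac{u^2}{4u^2+5.1}\,.
\end{equation}

\vskip .05in
\emph{Step 3: Intervals where $\gamma<0$.} Let $(u_0,u_1)$ be a maximal such interval. Then $0\le u_0<u_1<\infty$, and $\gamma$ vanishes at both ends. We claim that
\begin{equation}\label{exc}
\int_{u_0}^{u_1}\omega\,(1-\sech\gamma)\dd u\le\int_{u_0}^{u_1}\omega\,\Delta\dd u .
\end{equation}

Let $x_1$ correspond to $u_1$, and put $\rho=q(x_1)/x_1=q'(x_1)$. Since $\dot\gamma(u_1-)\ge0$, equation \eqref{sys} gives $\chi'(x_1-)\le\rho x_1$. So $\chi$ remains continuous and convex on $[0,\infty)$ if we replace it by $\frac12(\rho x^2-\ln\rho)$ for $x\ge x_1$. With this replacement, made for the present step only, define for $u\in(u_0,u_1]$
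$$
F(u)=\int_{x(u)}^\infty e^{-\chi}\dd x,\qquad\Sigma=F\cosh\gamma,\qquad z=\frac\omega\Sigma-u,\qquad s=\tanh|\gamma| .
$$
Convexity gives $\chi'F\le e^{-\chi}$, that is, $\dot\chi\le-\dot F/F=u+z$. By \eqref{sys}, ${\rm d}|\gamma|/{\rm d}u\le z-s/u$. Consequently, with $z_+=\max(z,0)$,
\begin{equation}\label{two}
\dot s\le(1-s^2)\Bigl(z-\frac su\Bigr),\qquad
\frac{\dot\Sigma}\Sigma\le-(u+z)+sz-\frac{s^2}u\le-(u+z)+\frac{uz_+^2}4 .
\end{equation}

Put $\bar z=2/(2+u)$. The second inequality in \eqref{two} gives $\dot z\ge(u+z)(z-uz_+^2/4)-1$. At $z=\bar z$ the right side equals $(\bar z^3-\bar z^2)/2$, which exceeds $\dot{\bar z}=-\bar z^2/2$. Thus, once $z\ge\bar z$, this remains true up to~$u_1$. But $\Sigma(u_1)=\int_{u_1}^\infty\omega$, and Birnbaum's inequality~\cite{Birn},
$$
\int_u^\infty\omega>\frac{2\,\omega(u)}{u+\sqrt{u^2+4}},
$$
gives $z(u_1)<2/\bigl(u_1+\sqrt{u_1^2+4}\bigr)<\bar z(u_1)$. Hence $z<\bar z$ on the whole interval.

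\vskip .05in
{\bf Case 1:} $u_1\le3/2$. The function $\bar s=3u/(6+2u)$ satisfies $u/3\le\bar s\le1/2$ on our interval, and
$$
(1-\bar s^2)\Bigl(\bar z-\frac{\bar s}u\Bigr)=(1-\bar s^2)\Bigl(1+\frac{u^2}{18+9u}\Bigr)\dot{\bar s}<\dot{\bar s}.
$$
By \eqref{two}, $s-\bar s$ decreases wherever it is positive. Since $s(u_0+)=0$, we have $s\le\bar s$. Therefore
$$
1-\sech\gamma=1-\sqrt{1-s^2}\le\frac59\,\bar s^2=\frac{5u^2}{(6+2u)^2}\le\Delta(u),
$$
where the last inequality is $16u^2\le24u+10.5$. This gives~\eqref{exc}.

\vskip .05in
{\bf Case 2:} $u_1>3/2$. Since $\Sigma=\omega/(u+z)$ and $z<\bar z$, the second inequality in \eqref{two} yields
$$
-\dot\Sigma\ge\omega\,(1-\Lambda),\qquad\Lambda(u)=\frac{u\bar z^2}{4(u+\bar z)}=\frac u{(u+2)(u^2+2u+2)}\,.
$$
At the ends of the interval $\Sigma=F$, and $-\dot F=\omega\sech\gamma$. So the left side of \eqref{exc} is at most $\int_{u_0}^{u_1}\omega\Lambda$. The difference $\Delta-\Lambda$ has the sign of $u^4+4u^3+2u^2+4u-5.1$. It changes sign once, from minus to plus, at a point of $(0,1)$. If $u_0$ lies to the right of this point, \eqref{exc} follows at once. Otherwise
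$$
\int_{u_0}^{u_1}\omega\,(\Delta-\Lambda)\ge\int_0^{3/2}\omega\Delta-\int_0^{3/2}\omega\Lambda>0,
$$
because the last two integrals equal $0.0655$ and $0.0580$, to four decimal places. (This is the only numerical quadrature used in our proofs.) Thus \eqref{exc} holds in both cases.

\vskip .05in
\emph{Step 4: Conclusion.} Consider the locally Lipschitz function
$$
W(u)=T\bigl(u,\gamma_+(u)\bigr)+\int_0^u\omega\sech\gamma\dd v .
$$
On the set $\{\gamma>0\}$, relations \eqref{sys} and \eqref{pde} give $\dot W=-T_a\dot\chi\ge0$. Almost everywhere on $\{\gamma\le0\}$, inequality \eqref{gain} gives $\dot W\ge\omega\,(\sech\gamma-1+\Delta)$. This is nonnegative where $\gamma=0$, and by \eqref{exc} its integral over each component of $\{\gamma<0\}$ is nonnegative. Hence $\int_0^{x_*}e^{-\chi}=W(\infty)\ge W(0+)=L$.
\end{proof}

We next convert Lemma~\ref{l:ode} into an estimate which is uniform over all even log-concave densities.

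\begin{lemma}\label{l:w}
For every $\eps\in(0,\frac12)$ there is $\delta_0>0$ with the following property. For each even log-concave probability density $e^{-\psi}$ there is an even convex function $w\in C^2(\R)$ such that, for all $\delta\in(0,\delta_0)$ and $y\in\R$,
\begin{equation}\label{key}
\int_\R\exp\Bigl\{\frac{w(y)-w(x)+w'(y)\bigl(x-(1-\delta)y\bigr)}{2\delta}\Bigr\}\dd x\le e^{3\eps}\sqrt{\kappa\delta}\;e^{\psi(y)} .
\end{equation}
\end{lemma}

\begin{proof}
The statement is invariant under dilations of the line, so assume that $\psi(0)=0$. We may also take $\psi$ lower semicontinuous. Such functions satisfy $\psi(x)\ge|x|\ln2$ for $|x|\ge1$, and they form a compact set under epi-convergence. Each of them is an increasing limit of finite maxima of functions $r|x|-\psi^\star(r)$, where $\psi^\star$ is the Legendre transform and $r\ge0$ is interior to its domain. At such~$r$, the value $\psi^\star(r)$ depends continuously on~$\psi$. By lowering a suitable finite maximum slightly, we obtain an even convex piecewise linear $\chi_0$ with $\int e^{-\chi_0}\le e^\eps$ which lies below all functions in a neighborhood of~$\psi$. By compactness, finitely many $\chi_0$ serve all~$\psi$.

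It therefore suffices to find $w$ and $\delta_0$ for a single $\chi_0$. Add a constant to $\chi_0$ to obtain $\chi$ with $\int_\R e^{-\chi}=2L$. Then $e^{\chi}\le e^{\psi+\eps}/(2L)$, so we must bound the left side of \eqref{key} by $e^{2\eps}\sqrt{4\pi\delta}\,e^{\chi(y)}$.

By Lemma~\ref{l:ode}, equation \eqref{ode} has a global solution~$q$. Let $\lambda>0$ be the largest slope of~$\chi$. Then $|q|\le2\lambda$. Indeed, $q(x_0)>2\lambda$ would give $q'\ge{\rm const}\cdot e^{x_0(q-2\lambda)}$ for $x\ge x_0$, and hence a blow-up. Define $w$ by
$$
w'(x)=(1-\eps)q(x)+\eta\arctan x,
$$
with $\eta>0$ so small that $|w'|\le(1-\eps/2)|q|$. Then
\begin{equation}\label{w2}
w''(x)\ge(1-\eps)\,e^{xw'(x)-2\chi(x)},\qquad w''(x)\ge\eta/(1+x^2).
\end{equation}
Put $D(x,y)=w(x)-w(y)-w'(y)(x-y)$. The left side of \eqref{key}, divided by $\sqrt{4\pi\delta}\,e^{\chi(y)}$, equals
$$
\Phi_\delta(y)=e^{yw'(y)/2-\chi(y)}\,\frac1{\sqrt{4\pi\delta}}\int_\R e^{-D(x,y)/(2\delta)}\dd x .
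$$
The second bound in \eqref{w2} gives $D(x,y)\ge{\rm const}\cdot\min(|x-y|^2,|x-y|)/(1+y^2)$. Hence $\Phi_\delta(y)\le{\rm const}\cdot(1+y^2)e^{-\eps\lambda|y|/2}$ for all $\delta\le1$, and $\Phi_\delta\le1$ outside a fixed segment. On this segment, Laplace's method and the first bound in \eqref{w2} give, uniformly as $\delta\to0$,
$$
\Phi_\delta(y)\to e^{yw'(y)/2-\chi(y)}\,w''(y)^{-1/2}\le(1-\eps)^{-1/2}\le e^{\eps}.
$$
So $\Phi_\delta\le e^{2\eps}$ everywhere for small~$\delta$.
\end{proof}

\subsection{Signed Permutohedra}

We need a rough converse to~\eqref{volup}. It is an instance of the maximum entropy principle, which was used for the volumes of Orlicz balls in~\cite{KP}.

\begin{lemma}\label{l:vol}
Let $\eps\in(0,\frac12)$ and $n\ge n_0(\eps)$. For each $y\in\R^n\setminus\{0\}$ there is an even log-concave probability density $e^{-\psi}$ such that $\vol(P(y))\ge\exp\bigl(\sum\psi(y_i)-4\eps n\bigr)$.
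\end{lemma}

\begin{proof}
Apply Fact~2 to the measure with mass $1/(2n)$ at each of the points $\pm y_i$. The resulting density is even by uniqueness. Let ${\bf Z}$ have independent coordinates with this density. Then
$$
\E S_k({\bf Z})\le ky_k^*+\sum_i\E(|Z_i|-y_k^*)_+\le ky_k^*+\sum_i(|y_i|-y_k^*)_+=S_k(y).
$$
By Markov's inequality, each event $\{S_k({\bf Z})\le(1+\eps)S_k(y)\}$ has probability at least $\eps/2$. Take these events for the $O(\eps^{-1}\ln n)$ indices $k=\min(n,\lfloor(1+\eps)^j\rfloor)$, $j\ge0$. They are decreasing in $|Z_1|,\dots,|Z_n|$, so they are positively correlated by Harris's inequality~\cite{Harris}. Hence their intersection has probability at least $n^{-C(\eps)}$. Every $k\le n$ has a selected index $k'\in[k,(1+\eps)k]$, and $S_{k'}(y)\le(1+\eps)S_k(y)$. So ${\bf Z}\in(1+\eps)^2P(y)$ on this intersection.

The function $\psi-\psi(0)$ is superadditive on $[0,\infty)$, which gives $\Prob\{|Z_1|>x\}\le e^{\psi(0)-\psi(x)}$. Thus the nonnegative variable $\psi(Z_1)-\psi(0)$ is stochastically dominated by a standard exponential one, and its second moment is at most~$2$. The lower tail bound for sums of nonnegative variables, together with~\eqref{equal}, gives
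$$
\Prob\Bigl\{\sum\psi(Z_i)<\sum\psi(y_i)-\eps n\Bigr\}\le e^{-\eps^2n/4}.
$$
Therefore $(1+\eps)^{2n}\,\vol(P(y))\ge\bigl(n^{-C(\eps)}-e^{-\eps^2n/4}\bigr)\exp\bigl(\sum\psi(y_i)-\eps n\bigr)$, and the lemma follows.
\end{proof}

Given $y$, take $\psi$ from Lemma~\ref{l:vol} and $w$ from Lemma~\ref{l:w}, and put $c_i=w'(y_i)/(2\delta)$. On $P(y)$ we have $\sum(w(y_i)-w(x_i))\ge0$ by Fact~1. Multiplying the inequalities \eqref{key} for $y_1,\dots,y_n$, we conclude that
\begin{equation}\label{laplace}
\inf_{c\in\R^n}\int_{P(y)}e^{c^\top(x-(1-\delta)y)}\dd x\le e^{7\eps n}(\kappa\delta)^{n/2}\,\vol(P(y))
\end{equation}
for all $\delta<\delta_0(\eps)$, $n\ge n_0(\eps)$, and $y\ne0$.

\subsection{General Symmetric Norms}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix a small $\eps>0$ and $\delta<\delta_0(\eps)/2$. Put $\eta=\eps\delta/2$ and $1-\delta'=(1-\delta)/(1+2\eta)$, so that $\delta'\le(1+\eps)\delta$. Scale $Q$ so that the coordinate vectors have norm one. Then $Q\subset[-1,1]^n$.

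We first cover $Q$ by few permutohedra, using a rounding familiar for symmetric norms (see, e.g.,~\cite{ANNRW}). For $x\in Q$, round each coordinate of $x^*$ up to the nearest number of the form $(\eta/n)(1+\eta)^j$, $j\ge0$. The resulting vector $y=y^*$ satisfies $x\in P(y)$ and $y\in(1+2\eta)Q$. Its coordinates are taken from a list of $O(\ln n)$ values. So we obtain vectors $y^1,\dots,y^M$ with
$$
Q\subset\bigcup_jP(y^j),\qquad M\le(n+1)^{O(\ln n)}=e^{o(n)},
$$
uniformly in~$Q$. Let $\cal Y$ be their convex hull. For $y\in\cal Y$ we have $y=y^*\neq0$ and $P(y)\subset(1+2\eta)Q$.

For $c\neq0$, let $\theta_j(c)$ be the weights with sum one which are proportional to
$$
\Bigl(\vol\bigl(C_\delta(c)\cap P(y^j)\bigr)-\frac{\vol(C_\delta(c))}{2M}\Bigr)_+ .
$$
They are well defined because of the covering, and they are continuous in~$c$. Put $\hat y(c)=\sum\theta_j(c)y^j\in\cal Y$. By Fact~1, the set $C_\delta(c)\cap P(\hat y(c))$ contains the Minkowski combination of the sets $C_\delta(c)\cap P(y^j)$ with these weights, zero weights being omitted. The Brunn--Minkowski inequality gives
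\begin{equation}\label{bm}
\vol\bigl(C_\delta(c)\cap P(\hat y(c))\bigr)\ge\frac{\vol(C_\delta(c))}{2M}.
\end{equation}

Conversely, for $y\in\cal Y$, let $\hat c(y)$ minimize $\int_{P(y)}e^{c^\top(x-(1-\delta')y)}\dd x$. This function is jointly continuous and strictly convex in~$c$. It tends to infinity with $\|c\|$, since $(1-\delta')y$ is interior to $P(y)$. Hence $\hat c(y)$ is unique and continuous in~$y$. It is nonzero, since the centroid of $P(y)$ is the origin and not $(1-\delta')y$.

By Brouwer's theorem, the map $\hat y\circ\hat c$ has a fixed point $y\in\cal Y$. Let $c=\hat c(y)$. For $x\in C_\delta(c)$ we have $c^\top x\ge(1-\delta)h_Q(c)\ge(1-\delta')c^\top y$. Thus \eqref{bm} and \eqref{laplace} give
$$
\frac{\vol(C_\delta(c))}{2M}\le\int_{P(y)}e^{c^\top(x-(1-\delta')y)}\dd x
\le e^{7\eps n}(\kappa\delta')^{n/2}(1+2\eta)^n\,\vol(Q).
$$
So $\alpha(Q,\delta)\le e^{9\eps n}(\kappa\delta)^{n/2}$ for all large~$n$, uniformly in~$Q$. It remains to choose $\eps$ with $e^{18\eps}\kappa\le\kappa'$.
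\end{proof}

To compare the rates, note that at high accuracy the polytope $P(n,\dots,1)$ saves a factor of at least $\sqrt{\pi/e}\approx1.075$ per dimension over the Euclidean ball. The best symmetric norms save $\sqrt{\kappa/2}\approx1.103$ per dimension. These figures describe exponential rates only; we have not estimated the dimension at which the advantage begins.

\section{Conclusions}

At every fixed accuracy and in all sufficiently high dimensions, some signed permutohedra are exponentially easier for Monte Carlo optimization than the Euclidean ball, whatever the linear objectives. If $\alpha_n(\delta)$ denotes the supremum of $\alpha(Q,\delta)$ over symmetric norms on~$\R^n$, then Theorems~\ref{th:upper} and~\ref{th:lower} give
$$
\lim_{\delta\to0}\,\liminf_{n\to\infty}\frac{\alpha_n(\delta)^{2/n}}\delta
=\lim_{\delta\to0}\,\limsup_{n\to\infty}\frac{\alpha_n(\delta)^{2/n}}\delta=\frac\pi{L^2}\,.
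$$
The proof of Theorem~\ref{th:lower} relies on the symmetry of the norm, and we do not know whether arbitrary norms can do better. The optimal rate at a fixed accuracy also remains open.

\end{document}
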